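# The best rate for estimating the tail index from a single sample mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Han estimate a tail index $\alpha$ by inverting one truncated sample moment. We determine how accurate an estimator of this kind can be when the summand is arbitrary and the inversion is any monotone function. Let $\alpha\in[a,A]$ and $\kappa=A/a$, and let $\beta$ be the second-order parameter of the tail. We show that the best rate exponent $R$ is the value of a variational problem for finite families of lines. One truncation level is optimal if and only if $\kappa\le\min(2,1+\beta)$. For $\kappa\ge2(1+\beta)$, knowledge of the range no longer improves the exponent, and a growing power of $\ln x$ is an optimal summand. The formula for that exponent changes at $\beta=e/2-1$. For $\beta\ge1$ we find $R$ for every $\kappa$: it is computed by Euclid's algorithm applied to $\ln(1+\beta)$ and $\ln2$.

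**KEYWORDS**: Heavy tails, tail index, truncation, method of moments, minimax rate, Euclid's algorithm.

## 1. Introduction

Insurance losses, flood peaks and network traffic are often modelled by distributions whose tails decay like $x^{-\alpha}$. Such data may be very large or held at many sites. An estimator that needs only one running sum is then attractive, because a sum can be updated and merged without keeping the observations.

The best known estimator of $\alpha$, due to Hill [2], uses the upper order statistics. If the tail differs from a power by a relative error $O(x^{-\alpha\beta})$, it converges at the rate $n^{-\beta/(2\beta+1)}$ [3]. Hall and Welsh [4] proved that this rate is optimal, and Drees [5] and Novak [6] refined their bound. Carpentier and Kim [7] reached it with counts above deterministic levels, but the right level depends on $\alpha$ and is selected from the data. Segers [8] allowed a general function of the excesses over an order statistic and showed that Hill's choice is best.

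Estimators built on one sum are less well understood. Meerschaert and Scheffler [9] used the growth of the sample variance, which gives a logarithmic rate. In 2022, Tang and Han [1] inverted the mean of $X_iI(X_i\le b_n)$ or $X_i^2I(X_i\le b_n)$, and obtained polynomial rates and asymptotic normality for exact Pareto samples. Their level $b_n$ has to suit the unknown index, and they name the need to know its range as the drawback of the method. This suggests three questions: (**1**) What is the best rate obtainable from one sample mean? (**2**) When is truncation the best summand? (**3**) How much is knowledge of the range worth?

We answer these questions at the level of the rate exponent. The bounds in [4, 5, 6] apply to all estimators. Ours is larger by a power of $n$, holds for every measurable summand, and is attained. We know of no earlier bound specific to this class.

Two ingredients have precedents. Powers of logarithms whose order grows like $\ln n$ were studied by Bogachev [10], as norms of exponential samples, and by Kevei, Oluoch and Viharos [11], who applied them to the upper order statistics. The estimator in Theorem 2 is the full-sample form of theirs, and what is new is its optimality. The reduction in Theorem 3 is the one behind the periodicity theorem of Fine and Wilf [12] and Rauzy's induction [13], applied here to convex functions.

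Section 2 states the three theorems. Section 3 evaluates the exponents in examples, and Section 4 concludes. All proofs are in the Appendix.

## 2. Single-mean estimators

Fix $\beta>0$ and $D>0$, and put $\theta=1+\beta$. Let $\mathcal H(\alpha)$ be the set of distributions $F$ on $[1,\infty)$ such that
$$|1-F(x)-x^{-\alpha}|\le Dx^{-\theta\alpha},\qquad x\ge1. \tag{1}$$
This is the second-order class of [7] around the Pareto law used in [1]. Let $X_1,\dots,X_n$ be i.i.d. with law $F$. A *single-mean estimator* is
$$\hat\alpha=T_n(\bar g_n),\qquad \bar g_n=\frac1n\sum_{i=1}^ng_n(X_i),$$
where $g_n:[1,\infty)\to\mathbb R$ is measurable and $T_n:\mathbb R\to[-\infty,\infty]$ is monotone. We do not assume that $g_n$ is positive, continuous or integrable.

Fix $0<a<A$ and put $\kappa=A/a$. Call $r>0$ *attainable* if some sequence of single-mean estimators, which may depend on $a,A,\beta,D$, satisfies
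$$\sup_{\alpha\in[a,A]}\ \sup_{F\in\mathcal H(\alpha)}\mathbf P_F\big(|\hat\alpha-\alpha|>n^{-r}\big)\to0. \tag{2}$$
Let $R$ be the supremum of the attainable exponents.

A count of the observations above $n^s$ estimates $n^{1-\alpha s}$ with relative error of order $n^{-V(\alpha s)}$, where
$$V(x)=\min\{\beta x,\ (1-x)_+/2\}.$$
To combine several counts in one sum, take finitely many lines $\lambda_j(z)=\phi_j-s_jz$ with $s_j>0$, and put $\ell=\max_j\lambda_j$. Call the family *$r$-admissible* if
$$\lambda_j(\gamma)-V(\gamma s_j)\le\ell(\gamma)-r\qquad\text{for all }j\text{ and all }\gamma\in[a,A]. \tag{3}$$
Its *staircase estimator* is defined by
$$g_n(x)=\sum_jn^{\phi_j}I(x>n^{s_j}),\qquad \sum_jn^{\lambda_j(\hat\alpha)}=\bar g_n, \tag{4}$$
with $\hat\alpha=\infty$ if $\bar g_n=0$. The first theorem shows that no summand improves on staircases.

**Theorem 1.** *If a family is $r$-admissible with $r>0$, its staircase estimator satisfies $\hat\alpha-\alpha=O_P(n^{-r}/\ln n)$ uniformly in $\alpha\in[a,A]$ and $F\in\mathcal H(\alpha)$. Conversely, if $r$ is attainable, an $r'$-admissible family exists for every $r'<r$. Hence*
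$$R=\sup\{r:\text{ an }r\text{-admissible family exists}\},$$
*and $R$ depends only on $\beta$ and $\kappa$.*

**Remark 1.** Some condition on $T_n$ is needed for the question to have content. If $g_n(x)=(n+1)^{\lceil\ln x\rceil}$, the digits of $n\bar g_n$ in base $n+1$ record every count used in [7]. Monotonicity excludes such coding and allows the inversion of any monotone moment equation.

We now solve the variational problem, starting with wide ranges. Define
$$r_\infty=\max_{1\le p\le2}\frac{(1-1/p)\ln\theta}{\ln(p\theta)}=
\begin{cases}\dfrac{\ln\theta}{2\ln(2\theta)},&\beta\ge e/2-1,\\[2mm]
\dfrac{\ln\theta}{p_\beta},&\beta<e/2-1,\end{cases} \tag{5}$$
where $p_\beta\in(1,2)$ solves $p\theta=e^{p-1}$. The second equality holds because the derivative in $p$ has the sign of $\ln(p\theta)-(p-1)$, which is decreasing.

**Theorem 2.** *Let $k=\lceil r_\infty\ln n/\ln\theta\rceil$ and*
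$$\tilde\alpha=\Big(\frac1{n\,k!}\sum_{i=1}^n\ln^kX_i\Big)^{-1/k}.$$
*Then $\tilde\alpha/\alpha-1=O_P(n^{-r_\infty}/\ln n)$ uniformly in $\alpha\in(0,\infty)$ and $F\in\mathcal H(\alpha)$. Thus $R\ge r_\infty$ for every $\kappa$. If $\kappa\ge2\theta$, then $R=r_\infty$.*

**Remark 2.** One summand therefore serves all indices, and it cannot be improved in exponent even when $\alpha$ is known within a factor $2(1+\beta)$. At $\beta=e/2-1$ we have $k\sim\frac12\ln n$, which is Bogachev's boundary [10] between normal and stable fluctuations.

For narrower ranges the answer depends on the arithmetic of $\log_2\theta$. Put
$$\kappa^*=\begin{cases}2\theta,&\log_2\theta\text{ irrational},\\ 2^{1-1/d}\,\theta,&\log_2\theta\text{ rational with reduced denominator }d.\end{cases}$$
Let $\kappa<\kappa^*$ and $\Delta=2\theta/\kappa$. Start from $(P,Q)=(\theta,2)$. As long as $\max(P,Q)>\Delta$, divide the larger number by the smaller one. This is Euclid's algorithm for the logarithms. If it were never stopped, the pair would reach $(2^{1/d},2^{1/d})$ in the rational case and tend to $(1,1)$ in the irrational case, so it does stop. Keeping track of exponents, write the final pair as $P=\theta^{i_1}2^{-j_1}$ and $Q=\theta^{-i_2}2^{j_2}$, and set
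$$r_E=\frac{j_1\omega_1+j_2\omega_2}{2(i_1+j_1)\omega_1+2(i_2+j_2)\omega_2},\qquad \omega_1=Q-1,\quad\omega_2=\Delta\Big(1-\frac1P\Big). \tag{6}$$

**Theorem 3.**

*(i) For every $\beta>0$ and $\kappa<\kappa^*$, an $r_E$-admissible family exists.*

*(ii) If $\beta\ge1$, then $R=r_E>r_\infty$ for $\kappa<\kappa^*$, and $R=r_\infty$ for $\kappa\ge\kappa^*$.*

*(iii) For every $\beta>0$ we have $R\ge\beta/(2\beta+\kappa)$, with equality if and only if $\kappa\le\min(2,\theta)$.*

Since $R$ is nonincreasing in $\kappa$, part (iii) gives $R<\beta/(2\beta+1)$ for every $\kappa>1$. A single mean thus always loses a power of $n$ against Hill's estimator. The next statement locates the truncated moments within our class.

**Corollary.** *Let $g_n(x)=x^tI(x\le b_n)$ with fixed $t>A$ and $b_n\to\infty$. No choice of $b_n$ and monotone $T_n$ attains an exponent above $\beta/(2\beta+\kappa)$. That exponent is attained for $t>\theta A$ and $b_n=n^{1/(A+2\beta a)}$. Hence these truncated moments can attain $R$ if and only if $\kappa\le\min(2,\theta)$.*

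**Remark 3.** As in [1], the scale in (1) is known. Suppose that $x^{-\alpha}$ is multiplied by an unknown constant from a compact subset of $(0,\infty)$. The moment bounds in the Appendix then apply to the numerators and denominators of
$$\ln\frac{\sum_ig_n(X_i)}{\sum_ig_n(X_i/e)}\qquad\text{and}\qquad\frac{k\sum_i\ln^{k-1}X_i}{\sum_i\ln^kX_i},$$
with $g_n$ from (4), and the constant cancels. These ratios estimate $\alpha$ at the rates $n^{-r}$ and $n^{-r_\infty}$. We do not claim that they are optimal among ratios.

## 3. Numerical comparisons

The entries below are evaluations of the formulas in Section 2, not simulations.

### *3.1. A wide range*

The first simulation in [1] covers $0.1\le\alpha\le0.9$, with $b_n$ adjusted to the true index. Table 1 gives the exponents when one summand must serve this whole range, so that $\kappa=9$.

**Table 1.** Rate exponents for $\alpha\in[0.1,0.9]$.

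| $\beta$ | Best truncated moment | Best single mean, $\tilde\alpha$ | Hill estimator |
|---|---|---|---|
| 0.25 | 0.026 | 0.122 | 0.167 |
| 0.5 | 0.050 | 0.185 | 0.250 |
| 1 | 0.091 | 0.250 | 0.333 |
| 2 | 0.154 | 0.307 | 0.400 |
| 3 | 0.200 | 0.333 | 0.429 |

As $a\downarrow0$, the exponent for truncated moments tends to zero, while that of $\tilde\alpha$ is unchanged. The other range in [1], from 1 to 2, has $\kappa=2$. There a truncated moment of high enough order is optimal exactly when $\beta\ge1$.

### *3.2. Intermediate ranges*

Fréchet and log-logistic tails have $\beta=1$. Then $\kappa^*=2$ and $R=\max\{1/(2+\kappa),1/4\}$.

Cauchy tails have $\beta=2$. Then $\kappa^*=6$, and $R$ consists of infinitely many fractional linear pieces that accumulate at $\kappa=6$. Table 2 lists the first four.

**Table 2.** The optimal exponent for $\beta=2$.

| $\kappa$ | Final pair $(P,Q)$ | $R$ |
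|---|---|---|
| $(1,2]$ | $(3,\,2)$ | $2/(\kappa+4)$ |
| $(2,3]$ | $(3/2,\,2)$ | $(\kappa+2)/(4\kappa+4)$ |
| $(3,4]$ | $(3/2,\,4/3)$ | $(\kappa+12)/(4\kappa+36)$ |
| $(4,9/2]$ | $(9/8,\,4/3)$ | $(3\kappa+4)/(10\kappa+12)$ |

On $[1,3]$, for example, the proof of Theorem 3 produces the summand
$$I(x>n^{1/8})+n^{3/16}I(x>n^{1/4}).$$
Its exponent $5/16$ is optimal, whereas one truncation level gives $2/7$.

## 4. Conclusion

The best exponent obtainable by monotone inversion of one sample mean is the value of the variational problem (3). Truncation at one level is optimal on short ranges, and a growing power of the logarithm is optimal on all wide ranges. For $\beta\ge1$, the staircases generated by Euclid's algorithm are optimal in between. For $\beta<1$ and $1+\beta<\kappa<2(1+\beta)$, Theorem 1 still characterizes $R$, but we have no closed form. We have also not determined the best logarithmic factor in the rate.

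## Appendix: Proofs of the theorems

Throughout, $n$ is large, $C$ denotes constants that do not depend on $n$, $\alpha$ or $F$, and $|E|$ is the Lebesgue measure of $E$.

**Proof of Theorem 1.** Take an $r$-admissible family. Put $\pi_j=1-F(n^{s_j})$, and let $\hat\pi_j$ be the corresponding sample frequency. By (1),
$$\mathbf E|\hat\pi_j-n^{-\alpha s_j}|\le\min\{2\pi_j,\sqrt{\pi_j/n}\}+Dn^{-\theta\alpha s_j}\le Cn^{-\alpha s_j-V(\alpha s_j)}.$$
Let $m_n(z)=\sum_jn^{\lambda_j(z)}$. Then (3) gives $\mathbf E|\bar g_n-m_n(\alpha)|\le Cn^{\ell(\alpha)-r}\le Cn^{-r}m_n(\alpha)$. Since $-(\ln m_n)'\ge(\min_js_j)\ln n$ on $\mathbb R$, the first assertion follows.

For the converse, assume (2), and put $\varepsilon=n^{-r}$ and $I_n=[a+3\varepsilon,A-3\varepsilon]$. Write the estimator as $T(S)$, where $S=\sum_ig(Y_i)$, $Y_i=\ln X_i$ and $T$ is monotone. Under the Pareto law with index $z$, $Y_i$ has the law $\mathsf P_z$ with density $f_z(y)=ze^{-zy}$. After subtracting a median from $g$, we may assume that $\{g\ge0\}\cap[0,1)$ and $\{g\le0\}\cap[0,1)$ both have measure at least $1/2$.

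A *cell* is specified by an integer $j\ge0$, a sign and a height $v\in\{2^i:i\in\mathbb Z\}$. We associate with it
$$E=\{y\in[j,j+1):\pm g(y)\ge v\},\qquad N_z(E)=n|E|e^{-zj}.$$
For $z\in[a,A]$, $N_z(E)$ and $n\mathsf P_z(E)$ agree up to constant factors. Call the cell *visible at $\gamma$* if $N_\gamma(E)\ge\ln n$. Put
$$M(\gamma)=\max\{vN_\gamma(E):\text{ the cell is visible at }\gamma\},$$
with $M(\gamma)=0$ if there is no such cell.

A cell visible at some $\gamma\ge a$ has $j\le(\ln n)/a$ and $|E|\ge1/n$. As $g$ is finite, only finitely many such cells have height above any given positive number, so the maximum exists.

Fix $\gamma\in I_n$, and let $\mathcal J$ be the interval $\{x:|T(x)-\gamma|\le\varepsilon\}$. We bound its length from both sides. All estimates are uniform in $\gamma$ and in the cell.

*Step 1: $M(\gamma)>0$ and $|\mathcal J|\le\varepsilon M(\gamma)\ln^4n$.*

Take $n$ independent maximal couplings $(Y_i^-,Y_i^+)$ of $\mathsf P_{\gamma-3\varepsilon}$ and $\mathsf P_{\gamma+3\varepsilon}$, and let $S^\pm$ be the two sums. Call both points of a pair *unmatched* if they differ. The mean measure of the unmatched points has density $n|f_{\gamma+3\varepsilon}-f_{\gamma-3\varepsilon}|$.

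Let $J=\lceil2(\ln n)/a\rceil$. With probability at least $1-2/n$, all points lie below $J$. For $j<J$, the mean value theorem shows that a set $E\subset[j,j+1)$ contains on average at most $C\varepsilon N_\gamma(E)\ln n$ unmatched points.

Cells with the same $j$ and sign are nested, so the union of the invisible ones among them has $N_\gamma\le\ln n$. Hence, with probability $1-O(\varepsilon\ln^3n)$, no unmatched point lies in an invisible cell with $j<J$. At a point $y$ lying in no invisible cell,
$$|g(y)|\le G(y):=\sum_{\text{visible cells}}vI(y\in E).$$
For fixed $j$ and sign, the sum of $vN_\gamma(E)$ over the visible cells is at most
$$\sum_{2^i\le M(\gamma)}\min\{M(\gamma),2^in\}\le CM(\gamma)\ln n.$$
The sum of $G$ over the unmatched points therefore has mean at most $C\varepsilon M(\gamma)\ln^3n$. By Markov's inequality, $|S^+-S^-|\le\varepsilon M(\gamma)\ln^4n$ with probability $1-o(1)$.

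By (2), we also have $T(S^-)\le\gamma-2\varepsilon$ and $T(S^+)\ge\gamma+2\varepsilon$ with probability $1-o(1)$. On that event $S^+\ne S^-$, and by monotonicity $\mathcal J$ lies between them. This proves Step 1.

*Step 2: every cell visible at $\gamma$ satisfies $v\max\{N_{\theta\gamma}(E),\sqrt{N_\gamma(E)}\}\le C|\mathcal J|$.*

By symmetry, suppose that $g\ge v$ on $E$. Put $B=\{g\le0\}\cap[0,1)$ and
$$n\mu=c_0\max\{N_{\theta\gamma}(E),\sqrt{N_\gamma(E)}\},$$
where $c_0>0$ is small and depends only on $a,A,\beta,D$. Then $\mu\le\mathsf P_\gamma(E)$. Draw a sample from $\mathsf P_\gamma$, with sum $S$. Independently replace each point in $E$, with probability $\mu/\mathsf P_\gamma(E)$, by a draw from $\mathsf P_\gamma(\cdot\mid B)$. The new sample is i.i.d. with law
$$\mathsf P'=\mathsf P_\gamma-\mu\mathsf P_\gamma(\cdot\mid E)+\mu\mathsf P_\gamma(\cdot\mid B).$$
Let $S'$ be its sum. The number of replacements is binomial with mean $n\mu\ge c_0\sqrt{\ln n}$. Thus, with probability $1-o(1)$, we have $S-S'\ge vn\mu/2$ and $S\in\mathcal J$. It remains to show that $\mathbf P(S'\in\mathcal J)\ge1/2-o(1)$.

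If $n\mu=c_0N_{\theta\gamma}(E)$, the survival function changes only for $y<j+1$, and there by at most $\mu\le c_0e^{-\theta\gamma j}\le De^{-\theta\gamma y}$. The new law of $X$ belongs to $\mathcal H(\gamma)$, so (2) applies.

If $n\mu=c_0\sqrt{N_\gamma(E)}$, then
$$\chi^2(\mathsf P',\mathsf P_\gamma)=\frac{\mu^2}{\mathsf P_\gamma(E)}+\frac{\mu^2}{\mathsf P_\gamma(B)}\le\frac{Cc_0^2}n.$$
For small $c_0$ the laws of the two samples are within $1/2$ in total variation. This proves Step 2.

*Step 3: from cells to lines.*

For a cell visible at some point of $I_n$, put
$$s=\frac j{\ln n},\qquad\tau=\log_n\frac{n|E|}{\ln n}\le1,\qquad\lambda(z)=\log_n(v|E|)-sz.$$
Then $vN_z(E)=n^{1+\lambda(z)}$, and the cell is visible at $\gamma$ exactly when $\gamma s\le\tau$. Let $L(\gamma)=\log_nM(\gamma)-1$, the largest value of $\lambda(\gamma)$ among the cells visible at $\gamma$. Fix $r'\in(0,r)$. Taking logarithms in Steps 1 and 2 gives
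$$\lambda(\gamma)-\min\{\beta\gamma s,\ (\tau-\gamma s)/2\}\le L(\gamma)-r'\qquad(\gamma\in I_n,\ \gamma s\le\tau). \tag{7}$$

Keep only the cells that are visible and attain $L(\alpha)$ at some $\alpha\in I_n$. Their heights are at least $M(A-3\varepsilon)/n$, so there are finitely many. By (7) and visibility, each has $0<s\le1/a$. Let $\ell$ be the maximum of their lines, so that $\ell\ge L$ on $I_n$. We check (3), with $r'$ in place of $r$, for a kept cell and $\gamma\in I_n$.

If the cell is visible at $\gamma$, this follows from (7) and $\tau\le1$. Otherwise let $\alpha$ be a point where it is visible and attains $L$, and put $\gamma_0=\tau/s\in[\alpha,\gamma)$. Let $\lambda^*$ be the line of a visible cell attaining $L(\gamma_0)$. By (7) at $\gamma_0$,
$$\lambda^*(\gamma_0)-\lambda(\gamma_0)\ge r'.$$
The second cell is also visible at $\alpha$, so $\lambda^*(\alpha)-\lambda(\alpha)\le0$. The affine function $\lambda^*-\lambda$ is therefore increasing. Hence $\lambda(\gamma)\le\lambda^*(\gamma)-r'\le\ell(\gamma)-r'$, which implies (3) because $V\ge0$.

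Both sides of (3) are Lipschitz in $\gamma$, with a constant depending only on $a$ and $\beta$. The family is thus $(r'-C\varepsilon)$-admissible on all of $[a,A]$. Since $r'<r$ is arbitrary and $\varepsilon\to0$, the converse follows. Finally, (3) does not involve $D$, and it is unchanged when $[a,A]$ is multiplied and all $s_j$ are divided by the same number. ∎

**Proof of Theorem 2.** Put $c=r_\infty/\ln\theta$. By (5),
$$1-1/p-c\ln p\le r_\infty\qquad(1\le p\le2), \tag{8}$$
with equality at the maximizer $p_0$. Integrating (1) gives, for $t>0$,
$$\big|\mathbf E(\alpha\ln X_1)^t/\Gamma(t+1)-1\big|\le D\theta^{-t}.$$
Let $Z_i=(\alpha\ln X_i)^k/k!$, with sample mean $\bar Z$. Then $|\mathbf EZ_1-1|\le D\theta^{-k}\le Dn^{-r_\infty}$, and Stirling's formula gives $\|Z_1\|_{p_0}\le Cp_0^k$.

The von Bahr–Esseen inequality [14] states that $\mathbf E|\sum\xi_i|^p\le2\sum\mathbf E|\xi_i|^p$ for independent centred variables and $1\le p\le2$. Such moment bounds are also used for the law of large numbers in [10, 11]. Here the inequality gives
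$$\mathbf E|\bar Z-1|\le Dn^{-r_\infty}+Cp_0^kn^{1/p_0-1}\le Cn^{-r_\infty},$$
where $C$ depends only on $\beta$ and $D$. As $\tilde\alpha/\alpha=\bar Z^{-1/k}$, the first assertion follows.

Now let $\kappa\ge2\theta$, and take an $r$-admissible family with $r>0$. Let $\alpha$ maximize $\ell(z)+c\ln z$ on $[a,A]$. Choose a line of the family that equals $\ell$ at $\alpha$, and let $-s$ be its slope. By (3) and the choice of $\alpha$,
$$r\le-c\ln(\gamma/\alpha)+(\gamma-\alpha)s+V(\gamma s)\qquad(\gamma\in[a,A]). \tag{9}$$
Taking $\gamma=\alpha$ shows that $\alpha s<1$.

If $\alpha\ge\theta a$, take $\gamma=\alpha/\theta$. Since $V(\gamma s)\le\beta\gamma s=(\alpha-\gamma)s$, we get $r\le c\ln\theta=r_\infty$.

Otherwise $2\alpha\le A$. Take $\gamma=p\alpha$ with $p=\min\{2,1/(\alpha s)\}$. For either value of the minimum,
$$(\gamma-\alpha)s+V(\gamma s)\le(p-1)\alpha s+\frac{1-p\alpha s}2=1-\frac1p.$$
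Then (8) and (9) give $r\le r_\infty$. Theorem 1 completes the proof. ∎

**Proof of Theorem 3.**

*Step 1: two difference inequalities.* Consider the conditions
$$\ell(z)-\ell(\theta z)\ge r,\qquad\ell(z/2)-\ell(z)\le\tfrac12-r\qquad(z\in[a,A]). \tag{10}$$
We have $\lambda_j(\theta z)=\lambda_j(z)-\beta zs_j$ and $\lambda_j(z/2)-\frac12=\lambda_j(z)-(1-zs_j)/2$. Hence (10) implies (3), and (3) implies the first inequality in (10).

Suppose now that (3) holds with $r>0$ and
$$\min(2,\kappa)\,(1-2r)\le1. \tag{11}$$
Delete the lines that are nowhere maximal on $[a,A]$, which preserves (3). We claim that (10) then holds in full.

Given $z\in[a,A]$, take a line $\lambda_j$ that is maximal at $z/2$. It is maximal at some $\alpha\in[a,A]$ with $z/\alpha\le\min(2,\kappa)$: use $\alpha=z/2$ if $z/2\ge a$, and otherwise any point of $[a,A]$ where it is maximal. By (3) at $\alpha$, we have $\alpha s_j\le1-2r$, so $zs_j\le1$. Thus $V(zs_j)\le(1-zs_j)/2$, and (3) at $z$ gives the second inequality in (10).

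*Step 2: running the algorithm.* To a state $(P,Q,u,w,a',A')$ attach the system
$$\ell(z)-\ell(Pz)\ge u,\qquad\ell(z/Q)-\ell(z)\le w\qquad(z\in[a',A']). \tag{12}$$
The initial state $(\theta,2,r,\frac12-r,a,A)$ gives (10). While $\max(P,Q)>\Delta$, pass to
$$(P/Q,\ Q,\ u-w,\ w,\ Qa',\ A')\quad\text{if }P>Q,$$
$$(P,\ Q/P,\ u,\ w-u,\ a',\ A'/P)\quad\text{if }Q>P.$$
The identity $A'/a'=PQ/\Delta$ is preserved. So $A'\le PQa'$ always, and $A'>\min(P,Q)\,a'$ before each step.

Each system implies the next. If $P>Q$, subtract the second inequality at $z$ from the first at $z/Q$. If $Q>P$, subtract the first at $z$ from the second at $Pz$. By induction,
$$u=(i_1+j_1)r-j_1/2,\qquad w=j_2/2-(i_2+j_2)r,\qquad i_1j_2-i_2j_1=1.$$

In the final state, $A'/Q\le a'$ and $A'\le Pa'$. If $\ell$ is convex and satisfies (10), comparing its chords on $[A'/Q,A']$ and $[a',Pa']$ gives
$$\frac u{(P-1)a'}\le\frac w{(1-1/Q)A'}. \tag{13}$$
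This reads $u\omega_1\le w\omega_2$, that is, $r\le r_E$. In the rational case the algorithm also stops for $\kappa=\kappa^*$, at $P=Q=\Delta$, so (6) and (13) apply there too.

Put $r_0=\ln\theta/(2\ln(2\theta))$. For $r=r_0$, the strictly convex function $-\ln z/(2\ln(2\theta))$ satisfies every system (12) with equality. For this function, (13) is strict unless the two chords coincide, which happens exactly when $P=Q=\Delta$. Therefore
$$r_E>r_0\ \text{ for }\kappa<\kappa^*,\qquad r_E=r_0\ \text{ for }\kappa=\kappa^*\text{ in the rational case}. \tag{14}$$

*Step 3: reversing the algorithm.* Let $r=r_E$. Call a function $\ell$ on $(0,\infty)$ *sharp* for a state if the following two conditions hold:

- $\ell(z)-\ell(Pz)-u$ is nonpositive for $z\le a'$ and nonnegative for $z\ge a'$;
- $\ell(z/Q)-\ell(z)-w$ is nonpositive for $z\le A'$ and nonnegative for $z\ge A'$.

A sharp function satisfies (12). By (6), $r_E$ lies strictly between $j_1/(2i_1+2j_1)$ and the larger number $j_2/(2i_2+2j_2)$, so $u,w>0$ in the final state. The two sides of (13) then have a common value $s>0$, and $\ell(z)=-sz$ is sharp for that state.

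Now let $\ell$ be sharp for the successor of $(P,Q,u,w,a',A')$. We construct a function $h$ that is sharp for this state.

If $P>Q$, put $h(z)=\max\{\ell(z),\ell(Qz)+w\}$. It equals $\ell(Qz)+w$ for $z\le A'/Q$ and $\ell(z)$ for $z\ge A'/Q$. Using $a'\le A'/Q\le Pa'$, we obtain
$$\begin{aligned}
z\le a':&\quad h(z)=\ell(Qz)+w\le\ell(Pz)+u\le h(Pz)+u,\\
z\ge a':&\quad h(z)\ge\ell(Qz)+w\ge\ell(Pz)+u=h(Pz)+u,\\
z\le A':&\quad h(z/Q)=\ell(z)+w\le h(z)+w,\\
z\ge A':&\quad h(z/Q)=\ell(z/Q)\ge\ell(z)+w=h(z)+w.
\end{aligned}$$

If $Q>P$, put $h(z)=\max\{\ell(z),\ell(z/P)-u\}$. It equals $\ell(z)$ for $z\le Pa'$ and $\ell(z/P)-u$ for $z\ge Pa'$. Using $A'/Q\le Pa'\le A'$, we obtain
$$\begin{aligned}
z\le a':&\quad h(z)=\ell(z)\le\ell(Pz)+u=h(Pz)+u,\\
z\ge a':&\quad h(z)\ge\ell(z)=h(Pz)+u,\\
z\le A':&\quad h(z/Q)=\ell(z/Q)\le\ell(z/P)+w-u\le h(z)+w,\\
z\ge A':&\quad h(z/Q)\ge\ell(z/Q)\ge\ell(z/P)+w-u=h(z)+w.
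\end{aligned}$$

Both operations preserve the property of being a maximum of finitely many lines with negative slopes. Returning to the initial state gives such a function satisfying (10). This proves (i).

*Step 4: proof of (ii).* If $\beta\ge1$, then $r_\infty=r_0\ge1/4$, so (11) holds for all $r\ge r_\infty$. For $\kappa<\kappa^*$, Steps 1 and 2 exclude $r$-admissible families with $r>r_E$. Theorem 1, part (i) and (14) give $R=r_E>r_\infty$.

At $\kappa=\kappa^*$ we have $R\le r_\infty$, by the same argument in the rational case and by Theorem 2 in the irrational case. Since $R$ is nonincreasing in $\kappa$ and $R\ge r_\infty$, (ii) follows.

*Step 5: proof of (iii).* For any finite maximum $\ell$ of lines with negative slopes, put
$$u_0=\min_{[a,A]}\{\ell(z)-\ell(\theta z)\},\qquad w_0=\max_{[a,A]}\{\ell(z/2)-\ell(z)\}.$$
Then $\ell/(2u_0+2w_0)$ satisfies (10) with $r=u_0/(2u_0+2w_0)$. The choice $\ell(z)=-z$ has $u_0=\beta a$ and $w_0=A/2$, so $R\ge\beta/(2\beta+\kappa)$.

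If $\kappa>2$, the function $\ell(z)=-z+(A/2-z)_+$ has $u_0>\beta a$ and $w_0\le A/2$. If $\kappa>\theta$, the function $\ell(z)=-z+(\beta/\theta)(z-\theta a)_+$ has $u_0\ge\beta a$ and $w_0<A/2$. In both cases the inequality for $R$ is strict.

If $\kappa\le\min(2,\theta)$, the algorithm takes no step and $r_E=\beta/(2\beta+\kappa)$. Since $\kappa(\kappa-1)\le2\beta$, condition (11) holds for all $r\ge r_E$. Steps 1 and 2 and Theorem 1 then give $R\le r_E$. ∎

**Proof of the Corollary.** Suppose that (2) holds for the given summand, and use the notation from the proof of Theorem 1. Write $b_n=n^q$, where $q$ may depend on $n$, and put $s_0=\min(q,1/\gamma)$ for $\gamma\in I_n$. The median subtracted from $g$ is $e^{t/2}$. A cell visible at $\gamma$ has $s\le1/\gamma$, and so
$$\lambda(\gamma)\le t\min(s,q)-\gamma s+o(1)\le(t-\gamma)s_0-\min(a,t-A)\,|s-s_0|+o(1).$$
For $j=\max\{2,\lfloor s_0\ln n-\sqrt{\ln n}\rfloor\}$, the whole interval $[j,j+1)$ is a visible cell with height of order $e^{tj}$. Hence $L(\gamma)\ge(t-\gamma)s_0-o(1)$, and a cell attaining $L(\gamma)$ has $s=s_0+o(1)$.

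By (7), $V(\gamma q)=V(\gamma s_0)\ge r'-o(1)$. At the two ends of $I_n$ this gives $\beta aq\ge r'-o(1)$ and $Aq\le1-2r'+o(1)$. As $r'<r$ is arbitrary, $r\le\beta/(2\beta+\kappa)$.

Now let $t>\theta A$ and $b_n=n^{1/(A+2\beta a)}$. The Pareto mean $m_n(\alpha)=\alpha(b_n^{t-\alpha}-1)/(t-\alpha)$ satisfies $-(\ln m_n)'\sim\ln b_n$ uniformly on a neighbourhood of $[a,A]$. Let $T_n$ be its inverse there, extended by constants. Integration by parts and (1) bound the bias of $\bar g_n$ by $Cb_n^{t-\theta\alpha}$ and its variance by $Cb_n^{2t-\alpha}/n$. Therefore
$$\mathbf E|\bar g_n/m_n(\alpha)-1|\le C\Big(b_n^{-\beta a}+\sqrt{b_n^A/n}\Big)=2Cn^{-\beta/(2\beta+\kappa)},$$
and $\hat\alpha-\alpha=O_P(n^{-\beta/(2\beta+\kappa)}/\ln n)$ uniformly. The last assertion follows from Theorem 3(iii). ∎
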